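# Efficiency bounds for high-dimensional instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest asymptotic variance for one coefficient in a linear instrumental variables model whose two stages are high-dimensional and sparse. We assume sub-Gaussian instruments, homoscedastic sub-Gaussian noise, and well-conditioned population matrices. The sparsity levels satisfy $s_\beta\to\infty$, $s_A\ge\log p$ and $s_\beta\sqrt{s_A}\log p=o(\sqrt n)$. We define a variance by confining the least favorable direction to $\ell_1$ balls, one for each equation. With radii of smaller order than the sparsity levels, this variance is a local asymptotic minimax lower bound at interior points with Gaussian noise. With radii slightly larger than $\sqrt{\log p}$ times the sparsity levels, it is achieved uniformly by a one-step update that uses the first-stage residuals. If $\log p=n^{o(1)}$, the two variances agree asymptotically for all but a vanishing fraction of polynomial sparsity exponents. Under the $\ell_1$ conditions of Gold, Lederer and Tao, the bound is the classical optimal-instrument variance, as they conjectured. Without those conditions it can be smaller by an arbitrarily large factor. We compute it in closed form for a family of tree-like first stages.

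*Keywords:* High-dimensional inference, instrumental variables, efficiency, de-biasing.

## 1. Introduction

### 1.1. Overview

De-biasing yields valid confidence intervals in many sparse models. Much less is known about whether these intervals are as short as possible. We study this question in the linear instrumental variables (IV) model
$$y=X\beta+u,\qquad X=ZA+V,$$
where the numbers of regressors and of instruments may both exceed the sample size. The vector $\beta$ has at most $s_\beta$ nonzero entries, and each column of $A$ has at most $s_A$.

In fixed dimension, with homoscedastic noise and an unrestricted first stage, the efficient variance for $\beta_j$ is $\sigma_u^2\Theta_{jj}$, where $\Theta$ is the precision matrix of $\mathbb E[x_i\mid z_i]$ [9]. Gold, Lederer and Tao [13] obtain the same scale factor in the doubly high-dimensional model by a one-step update of the two-stage Lasso. They conjecture that it remains optimal there [13, Section 3.3].

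The difficulty is that sparsity carries information. The classical least favorable direction moves $\beta$ along a column of $\Theta$, and it also moves the first stage of every endogenous regressor. These movements need not be sparse. One might therefore admit only sparse directions, but the resulting bound is in general too small. A perturbation with $s$ small entries at random positions is statistically close to its mean, and that mean can be spread over nearly $s^2$ coordinates. We show that the relevant directions are those whose $\ell_1$ norm in each equation, in units of $n^{-1/2}$, is at most about the sparsity level of that equation.

### 1.2. Our contributions

Our primary contribution is a pair of bounds in terms of one concave program, $\mathcal V_P(r_\beta,r_A)$. Both require the regularity and growth conditions of Assumptions 2.1 and 2.2.

Theorem 3.4 is the lower bound. At an interior point with Gaussian noise, no estimator has a local minimax variance below $\mathcal V_P(r_\beta,r_A)$ when $r_\beta=o(s_\beta)$ and $r_A=o(s_A)$. The corresponding bound on the length of a uniformly valid interval holds at the point itself.

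Theorem 4.3 is the upper bound. An estimator computed by convex programming is uniformly asymptotically normal with variance at most $\mathcal V_P(Ls_\beta,Ls_A)$, where $L/\sqrt{\log p}$ diverges arbitrarily slowly. The factor $L$ enters only through the radii. When $L=n^{o(1)}$, the two variances agree, including the leading constant, for most sparsity exponents.

The estimator needs no structure on $\Theta$ or on the covariance matrices of the instruments and the noise, beyond bounds on their eigenvalues. These matrices need not be consistently estimable. Adaptation is possible because a nearly optimal influence function involves only $O(s_\beta^2/s_A)$ first-stage equations (Lemma 3.3).

Another contribution is a comparison with the classical variance. The gain over $\sigma_u^2\Theta_{jj}$ is an explicit squared distance, which vanishes under the $\ell_1$ conditions of [13]. For tree-like first stages the efficient variance is a step function of the sparsity exponents, and first-stage sparsity alone can reduce it by an arbitrarily large factor.

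### 1.3. Related work

Belloni, Chen, Chernozhukov and Hansen [3] attain the bound of [9] with many instruments and a fixed number of endogenous regressors. Inference with many endogenous regressors is developed in [4, 6, 8, 12, 13]. The bias corrections in these papers use the structural residuals. To our knowledge, they are not accompanied by a matching variance bound for the doubly sparse model.

Janková and van de Geer [15] prove efficiency of de-biased estimators when the least favorable direction is sparse. The closest work to ours is van de Geer [19]. She shows that in exogenous Gaussian regression a de-biased Lasso can have variance below $\Theta_{jj}$ when the $j$th column of $\Theta$ is not sparse, and she establishes efficiency in special cases. The observation that restrictions on other equations improve the estimation of a structural equation goes back to three-stage least squares [23]. There the restrictions are known. Here their positions are unknown, and the equations may outnumber the observations.

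Our weights trade variance against imbalance, as in [1, 2, 14, 16], and the underlying duality is that of Donoho [11]. Random sparsification is Maurey's idea [18]. Sparse mixtures, and the role of $s^2$ coordinates, are familiar from rate calculations for linear functionals [7, 10, 21, 22]. We use such mixtures to reproduce an entire Gaussian shift experiment, which preserves the leading constant.

### 1.4. Organization

Section 2 introduces the model and the initial estimators. Section 3 defines the variance program and states the lower bound. Section 4 presents the updated estimator. Section 5 compares the bound with the classical variance. The proofs are in the Appendix.

### 1.5. Basic notation and preliminaries

Superscripts index the columns of a matrix and subscripts its rows. We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_{L_1}$ for the largest $\ell_1$ norm of a column, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. We also put
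$$\|U\|_{1,2}:=\Big(\sum_k\|U^k\|_1^2\Big)^{1/2},\qquad |w|_N:=\|w\|_2/\sqrt N\quad(w\in\mathbb R^N).$$
The sub-Gaussian norm of a random vector is the supremum of the $\psi_2$ norms of its unit projections. The $e_j$ are the canonical basis vectors, $\mathsf N$ is a standard normal variable, and $\mathsf z:=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$. Constants $C$ depend only on the constant $M$ below. Constants $C_\eta$ depend only on $M$ and $\eta$.

## 2. Two-stage estimation

### 2.1. Model

We observe $n$ independent copies of $(y_i,x_i,z_i)\in\mathbb R\times\mathbb R^{p_x}\times\mathbb R^{p_z}$, with $p_x\le p_z$ and
$$y_i=x_i^\top\beta+u_i,\qquad x_i=A^\top z_i+v_i .$$
The target is $\beta_j$ for a given $j$. Put $p:=p_z\vee n$ and $\varepsilon_i:=(u_i,v_i)$, with coordinates numbered $0,\dots,p_x$. The noise matrix is $E:=[u,V]$.

**Assumption 2.1 (Model class).** For a fixed $M\ge2$, the class $\mathcal P_n=\mathcal P(M,s_\beta,s_A)$ consists of the laws $P$ with the following properties.

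1. The vector $z_i$ has mean zero, covariance $\Sigma_z$ and sub-Gaussian norm at most $M$.
2. Given $z_i$, the vector $\varepsilon_i$ has mean zero, a constant covariance $\Sigma_\varepsilon$ and sub-Gaussian norm at most $M$.
3. The eigenvalues of $\Sigma_z$ and $\Sigma_\varepsilon$, and the $p_x$ singular values of $A$, lie in $[1/M,M]$.
4. We have $\|\beta\|_0\le s_\beta$ and $\max_k\|A^k\|_0\le s_A$.

We write $s:=(s_\beta,s_A)$, $\sigma_u^2:=\mathbb E[u_i^2]$, $\sigma_{uv}:=\mathbb E[u_iv_i]$, $\Omega:=\Sigma_\varepsilon^{-1}$, $\Theta:=(A^\top\Sigma_zA)^{-1}$ and $\theta_j:=\Theta e_j$.

**Assumption 2.2 (Growth).** We have $s_\beta\to\infty$, $s_A\ge\log p$ and $s_\beta\sqrt{s_A}\log p=o(\sqrt n)$.

The levels $s_\beta$ and $s_A$ are upper bounds that specify the class over which inference must be valid. The true parameters may be much sparser. For comparison, [13] require $s_\beta s_A^2\log p_z=o(\sqrt n)$ together with sparsity conditions on $\Theta$.

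**Definition 2.3 (Interior Gaussian sequences).** A sequence $(P_n)$ is *interior Gaussian* if $P_n\in\mathcal P(M/2,s_\beta/2,s_A/2)$ and its noise is Gaussian and independent of $z_i$. For $\delta>0$, the neighborhood $\mathcal U_\delta(P_n)$ consists of the laws in $\mathcal P_n$ that have the same distribution of $z_i$, have independent Gaussian noise, and whose $\beta$, $A$ and $\Sigma_\varepsilon$ are within $\delta$ of those of $P_n$. Distances are Euclidean for $\beta$ and in operator norm for the matrices.

### 2.2. Initial estimators

Choose $\kappa\to\infty$ so slowly that $\kappa^3s_\beta\sqrt{s_A}\log p=o(\sqrt n)$. Set
$$\lambda:=\kappa\sqrt{\log p/n},\qquad L:=\kappa^2\sqrt{\log p}.$$
Then
$$L s_\beta\sqrt{s_A}\,\lambda\to0,\qquad \sqrt n\,\lambda/L=1/\kappa\to0. \tag{1}$$

Split the data into two pilot samples of size $n_0:=\lceil n/\kappa\rceil$ and a main sample of size $m:=n-2n_0$. Note that $m/n\to1$. On the first pilot sample, compute the Lasso estimators
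$$\hat A^k\in\arg\min_a\big\{\tfrac12|X^k-Za|_{n_0}^2+\lambda\|a\|_1\big\}.$$
On each sample, write $\hat D:=Z\hat A$. On the second pilot sample, compute
$$\hat\beta\in\arg\min\big\{\|b\|_1:\ \|\hat D^\top(y-Xb)/n_0\|_\infty\le\lambda\big\},$$
with $\hat\beta=0$ if the program is infeasible. Let $\hat E:=[y-X\hat\beta,\ X-\hat D]$ be the residual matrix of the second pilot sample.

**Lemma 2.4 (Initial errors).** *Under Assumption 2.2, the following bounds hold with probability tending to one, uniformly over $\mathcal P_n$:*
$$\max_k\|\hat A^k-A^k\|_2\le C\sqrt{s_A}\lambda,\qquad\|\hat A-A\|_{L_1}\le Cs_A\lambda,\qquad\|\hat\beta-\beta\|_1\le Cs_\beta\lambda,$$
*and, for all $w\in\mathbb R^{1+p_x}$,*
$$\Big||\hat Ew|_{n_0}-\|\Sigma_\varepsilon^{1/2}w\|_2\Big|\le C\lambda\Big(s_\beta|w_0|+\sqrt{s_A}\sum_{k\ge1}|w_k|\Big). \tag{2}$$

## 3. Efficiency bound

### 3.1. The variance program

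A *direction* is a pair $\xi=(h,\Delta)\in\mathbb R^{p_x}\times\mathbb R^{p_z\times p_x}$. It stands for the perturbation $(\beta+h/\sqrt n,\ A+\Delta/\sqrt n)$. Define
$$B(\xi):=[Ah,\ \Delta],\qquad I(\xi):=\operatorname{tr}\big(B(\xi)^\top\Sigma_zB(\xi)\,\Omega\big).$$
This is the Gaussian Fisher information when the reduced-form noise covariance is held fixed. With $\|\xi\|^2:=\|h\|_2^2+\|\Delta\|_F^2$, Assumption 2.1 gives
$$M^{-4}\|\xi\|^2\le I(\xi)\le M^4\|\xi\|^2. \tag{3}$$

**Definition 3.1 (Variance program).** For positive radii $r=(r_\beta,r_A)$, let
$$\mathcal C(r):=\{(h,\Delta):\|h\|_1\le r_\beta,\ \|\Delta\|_{L_1}\le r_A\},\qquad \mathcal V_P(r):=\max_{\xi\in\mathcal C(r)}\{2h_j-I(\xi)\}.$$

The value is nondecreasing in both radii. By (3), the maximizer has norm at most $2M^4$ and $\mathcal V_P(r)\le M^4$. The choice $\xi=(M^{-4}e_j,0)$ shows that $\mathcal V_P(r)\ge M^{-4}$ when $r_\beta\ge1$.

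**Lemma 3.2 (Properties of $\mathcal V_P$).** *Let $P\in\mathcal P_n$.*

*(i) With $\xi^*:=(\sigma_u^2\theta_j,\ A\theta_j\sigma_{uv}^\top)$,*
$$\mathcal V_P(r)=\sigma_u^2\Theta_{jj}-\min_{\xi\in\mathcal C(r)}I(\xi-\xi^*).$$

*(ii) The value $\mathcal V_P(r)$ is the minimum over $\Gamma\in\mathbb R^{p_z\times(1+p_x)}$ of*
$$F_r(\Gamma):=\operatorname{tr}(\Gamma^\top\Sigma_z\Gamma\Sigma_\varepsilon)+2r_\beta\|A^\top\Sigma_z\Gamma^0-e_j\|_\infty+2r_A\sum_{k\ge1}\|\Sigma_z\Gamma^k\|_\infty .$$

*(iii) For every $L\ge1$,*
$$\int_0^1\!\!\int_0^1\big\{\mathcal V_P(Ln^b,Ln^a)-\mathcal V_P(n^b/L,n^a/L)\big\}\,da\,db\le4M^4\,\frac{\log L}{\log n}.$$

The first term of $F_r$ is the variance of the influence function $z_i^\top\Gamma\varepsilon_i$. The other two terms measure its sensitivity to errors in $\beta$ and $A$. The classical choice $\Gamma=[A\theta_j,0]$ makes both of them zero.

### 3.2. Few equations matter

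The program involves all $p_x$ first-stage equations and two unstructured covariance matrices. The next lemma gives near-optimal solutions whose complexity does not depend on $p_x$ or $p_z$. Part (i) is used for the lower bound and part (ii) for the upper bound.

**Lemma 3.3 (Localization).** *Let $\eta\in(0,1)$. For every $P\in\mathcal P_n$ and all positive radii $r$:*

*(i) there is $\xi=(h,\Delta)\in\mathcal C(r)$ with $\|\xi\|\le C$, $\ 2h_j-I(\xi)\ge\mathcal V_P(r)-\eta$ and $\|\Delta\|_{1,2}^2\le C_\eta r_\beta^2s_A$;*

*(ii) there is $\Gamma$ with $\|\Gamma\|_F\le C$ and $F_r(\Gamma)\le\mathcal V_P(r)+\eta$ such that at most $C_\eta r_\beta^2s_A/r_A^2$ of the columns $\Gamma^1,\dots,\Gamma^{p_x}$ are nonzero.*

### 3.3. Lower bound

A *loss* is a bounded, even, Lipschitz function that is nondecreasing on $[0,\infty)$.

**Theorem 3.4 (Lower bound).** *Suppose that Assumption 2.2 holds and that $(P_n)$ is interior Gaussian. Let $1\le r_\beta=o(s_\beta)$ and $1\le r_A=o(s_A)$, and put $\mathcal V_n:=\mathcal V_{P_n}(r)$. Fix $\delta>0$.*

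*(i) For all estimators $T_n$ and every loss $\ell$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal U_\delta(P_n)}\mathbb E_P\,\ell\Big(\sqrt{n/\mathcal V_n}\,\big(T_n-\beta_j(P)\big)\Big)\ge\mathbb E\,\ell(\mathsf N).$$

*(ii) Let $\mathcal I_n$ be intervals with $\liminf_n\inf_{P\in\mathcal U_\delta(P_n)}P\{\beta_j(P)\in\mathcal I_n\}\ge1-\alpha$. Suppose that, for some deterministic $v_n$, the length of $\mathcal I_n$ is at most $2\mathsf z\sqrt{v_n/n}$ with $P_n$-probability tending to one. Then $\liminf_n(v_n-\mathcal V_n)\ge0$.*

The procedures in the theorem may depend on $P_n$. A bounded direction that stays inside the sparse class has $\ell_1$ norms of order at most $\sqrt{s_\beta}$ and $\sqrt{s_A}$. The theorem reaches nearly the squares of these radii. Its proof replaces a dense direction by a random sparse one with the same mean, and shows that the two laws of the data merge in total variation.

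## 4. Main proposal

### 4.1. One-step with first-stage residuals

In this section, $y,X,Z,\hat D$ and $E$ refer to the main sample. For weights $W\in\mathbb R^{m\times(1+p_x)}$, define
$$\tilde\beta_j:=\hat\beta_j+\frac1m\langle W^0,\,y-X\hat\beta\rangle+\frac1m\sum_{k\ge1}\langle W^k,\,X^k-\hat D^k\rangle. \tag{4}$$
The update of [13] has this form with $W^0=\hat D\hat\theta_j$ and $W^k=0$ for $k\ge1$. The additional terms act as control variates for the structural noise.

**Lemma 4.1 (Decomposition).** *We have $\sqrt m(\tilde\beta_j-\beta_j)=m^{-1/2}\sum_i\langle W_i,\varepsilon_i\rangle+R_1+R_2+R_3+R_4$, where*
$$R_1=-\sqrt m\,\langle\hat D^\top W^0/m-e_j,\ \hat\beta-\beta\rangle,\qquad R_2=-\sqrt m\sum_{k\ge1}\langle Z^\top W^k/m,\ \hat A^k-A^k\rangle,$$
$$R_3=\langle W^0,\ Z(\hat A-A)(\hat\beta-\beta)\rangle/\sqrt m,\qquad R_4=-\langle W^0,\ V(\hat\beta-\beta)\rangle/\sqrt m .$$

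### 4.2. Estimating the weights

We estimate the variance of the main term from the pilot residuals by
$$\hat\sigma(W)^2:=\frac1m\sum_{i=1}^m|\hat EW_i|_{n_0}^2,$$
and we solve an empirical version of the program in Lemma 3.2(ii).

**Program 4.2 (Program for $\hat W$).**
$$\text{minimize:}\quad\hat F(W):=\hat\sigma(W)^2+2Ls_\beta\|\hat D^\top W^0/m-e_j\|_\infty+2Ls_A\sum_{k\ge1}\|Z^\top W^k/m\|_\infty,$$
$$\text{subject to:}\quad\sum_{k\ge1}|W^k|_m\le\kappa s_\beta/\sqrt{s_A},\qquad\max_i\|W_i\|_2\le m^{1/4}.$$

The program is convex and always feasible. Let $\hat W$ be its solution of least Frobenius norm. From now on, $\tilde\beta_j$ denotes (4) with $W=\hat W$, and $\hat\sigma:=\hat\sigma(\hat W)$.

### 4.3. Asymptotic normality and efficiency

**Theorem 4.3 (Weak limit and variance).** *Under Assumption 2.2, uniformly over $P\in\mathcal P_n$,*
$$\sqrt n(\tilde\beta_j-\beta_j)/\hat\sigma\rightsquigarrow\mathcal N(0,1)\qquad\text{and}\qquad\hat\sigma^2\le\mathcal V_P(Ls)+o_P(1).$$

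Thus $\tilde\beta_j\pm\mathsf z\hat\sigma/\sqrt n$ is a uniformly valid interval. By Lemma 3.2(i), it is asymptotically no longer than the interval based on $\sigma_u^2\Theta_{jj}$.

Call $(P_n)$ *stable* if $\mathcal V_{P_n}(Ls)-\mathcal V_{P_n}(r)\to0$ for some radii $r_\beta=o(s_\beta)$ and $r_A=o(s_A)$.

**Corollary 4.4 (Efficiency).** *Suppose that Assumption 2.2 holds and that $(P_n)$ is interior Gaussian and stable. Then both conclusions of Theorem 3.4 hold with $\mathcal V_n=\mathcal V_{P_n}(s)$, and both are sharp. We have $\hat\sigma^2\le\mathcal V_n+o_{P_n}(1)$ and, for every loss $\ell$,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal U_\delta(P_n)}\mathbb E_P\,\ell\Big(\sqrt{n/\mathcal V_n}\,\big(\tilde\beta_j-\beta_j(P)\big)\Big)=\mathbb E\,\ell(\mathsf N).$$

We then call $\mathcal V_{P_n}(s)$ the *efficient variance*. Stability is typical in the following sense. If $\log p=n^{o(1)}$, we can take $L=n^{o(1)}$, so that $\eta_n:=(\log L/\log n)^{1/2}\to0$. Write $s=(n^b,n^a)$. By Lemma 3.2(iii) and Markov's inequality, $\mathcal V_P(Ls)-\mathcal V_P(s/L)\le\eta_n$ for all $(a,b)\in[0,1]^2$ outside a set of area at most $4M^4\eta_n$. The exceptional set depends on $P$ and $n$.

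## 5. Comparison with the classical variance

### 5.1. When the classical variance is efficient

Let $\operatorname{dist}(x,t)$ be the Euclidean distance from $x$ to the $\ell_1$ ball of radius $t$.

**Corollary 5.1 (Classical variance).** *Suppose that Assumption 2.2 holds and that $(P_n)$ is interior Gaussian.*

*(i) If $\|\theta_j\|_1=o(s_\beta)$ and $\|\sigma_{uv}\|_\infty\|A\theta_j\|_1=o(s_A)$, then $(P_n)$ is stable and its efficient variance is $\sigma_u^2\Theta_{jj}$ for large $n$.*

*(ii) If $(P_n)$ is stable, its efficient variance is $\sigma_u^2\Theta_{jj}+o(1)$ if and only if*
$$\operatorname{dist}(\sigma_u^2\theta_j,\,s_\beta)^2+\sum_{k=1}^{p_x}\operatorname{dist}(\sigma_{uv,k}A\theta_j,\,s_A)^2\to0 .$$

Gold, Lederer and Tao assume that $\|A\|_{L_1}$ and $\|\Theta\|_{L_1}$ are bounded, so part (i) applies. This confirms their conjecture in the sense of Theorem 3.4. Their conditions on $\Theta$ are imposed here on the center $P_n$ only. We do not treat the smaller model in which every neighboring law must satisfy them too.

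### 5.2. Tree-like first stages

Join instrument $l$ to regressor $k$ when $A_{lk}\ne0$. We consider first stages in which each regressor has about $d$ instruments and each instrument affects about $cd$ regressors.

Fix $c,\rho\in(0,1)$ and exponents $a,b>0$, $a'\ge0$ with $a+2b<1$. Assume that $b/a$ and $(a+a')/(2a)$ are not integers, and let $T$ and $T'$ be their respective integer parts.

**Proposition 5.2 (Closed form).** *Let $P_n\in\mathcal P_n$ satisfy the following conditions.*

1. *The vectors $z_i$ and $v_i$ have identity covariance matrices, and $\sigma_u^2=1$.*
2. *The vector $\sigma_{uv}$ has $q=n^{a'+o(1)}$ nonzero entries, each of absolute value $\rho/\sqrt q$.*
3. *The nonzero entries of $A$ are $\pm d^{-1/2}$, where $d=n^{a+o(1)}$.*
4. *The graph within distance $2T+2$ of regressor $j$ is a tree. Uniformly over its vertices of depth at most $2T+1$, regressors have $(1+o(1))d$ children and instruments have $(c+o(1))d$ children.*

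*Then, for all radii $r_\beta=n^{b+o(1)}$ and $r_A=n^{a+o(1)}$,*
$$\mathcal V_{P_n}(r)\to\sum_{t=0}^Tc^t\big(1-\rho^2\,\mathbf 1\{t>T'\}\big),\qquad\mathcal V_{P_n}(r_\beta,\infty)\to\sum_{t=0}^Tc^t .$$
*Moreover, for $M$ large enough in terms of $c$ and $\rho$, there is such a sequence that is interior Gaussian and satisfies Assumption 2.2 with $s_\beta=n^{b+o(1)}$, $s_A=n^{a+o(1)}$, $\log p=O(\log^2n)$ and $\Theta_{jj}\to1/(1-c)$.*

That sequence is stable when $L=n^{o(1)}$. The value at $r_A=\infty$ is the minimum of $F_r$ when $\Gamma^k=0$ for all $k\ge1$. For $c=0.8$, $\rho^2=0.75$, $a=0.1$, $b=0.25$ and $a'=0$, the limits are as follows.

| Influence function | Variance |
|---|---|
| Classical optimal instrument | 5.00 |
| Best with the structural residual only | 2.44 |
| Efficient | 1.36 |

For $a'=0$, the ratio of the last two variances tends to $T+1$ as $c,\rho\to1$, so it can be arbitrarily large. The gain from the first stage is greatest when the endogeneity is concentrated on few regressors.

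The formula also shows that one law has different efficient variances in classes with different values of $b$. By Theorem 3.4(ii), intervals therefore cannot in general adapt to the sparsity level with the optimal constant, even where the rate $n^{-1/2}$ is unaffected.

## 6. Conclusion

For stable interior Gaussian sequences, and under Assumptions 2.1 and 2.2, the efficient variance in the doubly sparse IV model is the classical variance minus a squared distance to a product of $\ell_1$ balls. A single estimator attains it without knowing any covariance matrix.

Some questions remain. We do not determine the exact constant when $\mathcal V_P$ changes between the radii $o(s)$ and $Ls$. The constant $C_\eta$ in Lemma 3.3 grows very quickly as $\eta\to0$, so the proof gives no useful rate at which the variance approaches the bound. Heteroscedastic noise, and noise covariances that are singular or have diverging eigenvalues, are outside the present model.

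# Appendix: Proofs and requisite materials

A statement holds uniformly over $\mathcal P_n$ if it holds along every sequence of laws in $\mathcal P_n$, and we argue along such a sequence. The two concentration bounds that we use are stated in Lemma E.1.

## A. Materials required for Section 2

*Proof of Lemma 2.4.* The arguments follow the pattern of [5]. Note that $\sqrt{\log p/n_0}=o(\lambda)$. All statements below hold with probability tending to one.

On the first pilot sample, Lemma E.1(i) gives $\|Z^\top V/n_0\|_\infty\le\lambda/2$. The basic inequality for the Lasso then shows that each error $g=\hat A^k-A^k$ satisfies
$$\|g\|_1\le4\sqrt{s_A}\|g\|_2,\qquad|Zg|_{n_0}^2\le3\lambda\sqrt{s_A}\|g\|_2 .$$
By Lemma E.1(ii), $|Zg|_{n_0}\ge(M^{-1/2}-C\sqrt{s_A}\lambda)\|g\|_2$. Since $\sqrt{s_A}\lambda\to0$, the first two bounds follow. Another application of Lemma E.1(ii) gives, on any of the three samples, of size $N$ say,
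$$\max_k|Z(\hat A^k-A^k)|_N\le C\sqrt{s_A}\lambda. \tag{5}$$

Now condition on the first pilot sample. The entries of $\hat D$ and $X$ on the second one have bounded sub-Gaussian norms. By Lemma E.1(i), $\beta$ is feasible for the program that defines $\hat\beta$. The same lemma and the first bound give
$$\|\hat D^\top X/n_0-A^\top\Sigma_zA\|_\infty\le C\sqrt{s_A}\lambda.$$
Feasibility implies that $g=\hat\beta-\beta$ satisfies $\|g\|_1\le2\sqrt{s_\beta}\|g\|_2$ and $\|\hat D^\top Xg/n_0\|_\infty\le2\lambda$. Hence
$$M^{-3}\|g\|_2^2\le g^\top A^\top\Sigma_zAg\le4\lambda\sqrt{s_\beta}\|g\|_2+Cs_\beta\sqrt{s_A}\lambda\|g\|_2^2 .$$
The last term is absorbed by (1), which proves the third bound.

Finally, column $0$ of $\hat E-E$ has $|\cdot|_{n_0}$ norm at most $\max_k|X^k|_{n_0}\|g\|_1\le Cs_\beta\lambda$. The other columns obey (5). The triangle inequality and Lemma E.1(ii), applied to $E$, give (2). ∎

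## B. Materials required for Section 3

### B.1. Materials required for Section 3.1

*Proof of Lemma 3.2.* (i) We have $B(\xi^*)\Omega=[A\theta_j,0]$. The bilinear form associated with $I$ therefore satisfies $I(\xi,\xi^*)=h^\top A^\top\Sigma_zA\theta_j=h_j$. It follows that $2h_j-I(\xi)=I(\xi^*)-I(\xi-\xi^*)$ and $I(\xi^*)=\sigma_u^2\Theta_{jj}$.

(ii) For every $\Gamma$ and $\xi$, with $B=B(\xi)$,
$$h_j=\operatorname{tr}(B^\top\Sigma_z\Gamma)+\langle h,\ e_j-A^\top\Sigma_z\Gamma^0\rangle+\sum_{k\ge1}\langle\Delta^k,\ -\Sigma_z\Gamma^k\rangle .$$
Also $2\operatorname{tr}(B^\top\Sigma_z\Gamma)\le I(\xi)+\operatorname{tr}(\Gamma^\top\Sigma_z\Gamma\Sigma_\varepsilon)$, with equality at $\Gamma=B\Omega$. Hölder's inequality gives $\mathcal V_P(r)\le F_r(\Gamma)$.

Now let $\xi^\circ$ be the maximizer and take $\Gamma^\circ:=B(\xi^\circ)\Omega$. The second arguments of the inner products above are then half the partial gradients of $2h_j-I(\xi)$ at $\xi^\circ$. By first-order optimality, each block of $\xi^\circ$ maximizes its inner product over its $\ell_1$ ball. Hölder's inequality is thus an equality, and $F_r(\Gamma^\circ)=\mathcal V_P(r)$.

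(iii) Put $\eta=\log L/\log n$. The left side is the integral of $\mathcal V_P(n^b,n^a)\in[0,M^4]$ over $[\eta,1+\eta]^2$ minus its integral over $[-\eta,1-\eta]^2$. The part of the first square outside the second has area at most $4\eta$. ∎

### B.2. Materials required for Section 3.2

Give $\mathbb R^{p_z}$ the Hilbert norm $\|x\|_z:=\|\Sigma_z^{1/2}x\|_2$, and put $\|U\|_z^2:=\sum_k\|U^k\|_z^2$ for matrices. Let $\Pi_t$ be the projection, in this norm, onto the $\ell_1$ ball of radius $t$. Let $\Pi$ apply $\Pi_{r_A}$ to each column of a matrix. Both $\Pi$ and $\mathrm{Id}-\Pi$ are $1$-Lipschitz. The next lemma shows that $\Pi$ approximately preserves bounded rank.

**Lemma B.1 (Low-rank approximation of $\Pi$).** *Let $U$ have rank at most $K$, and let $\epsilon\in(0,1)$. There is a matrix $\tilde U$ of rank at most $(9/\epsilon)^K(1+9/\epsilon^2)$ such that*
$$\|\tilde U-\Pi U\|_z\le\epsilon\|U\|_z,\qquad\|\tilde U^k\|_1\le r_A\wedge\|U^k\|_1\quad\text{for all }k.$$

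*Proof.* Zero columns remain zero. For the others, put
$$x_k:=U^k/\|U^k\|_z,\qquad t_k:=r_A/\|U^k\|_z,\qquad\pi_k:=\Pi_{t_k}x_k,$$
so that $(\Pi U)^k=\|U^k\|_z\,\pi_k$.

The $\ell_1$ balls are nested. The obtuse-angle property of projections therefore gives, for $t\le t'$ and any $x$,
$$\|\Pi_tx-\Pi_{t'}x\|_z^2\le\|x-\Pi_tx\|_z^2-\|x-\Pi_{t'}x\|_z^2. \tag{6}$$

Take an $\epsilon/3$-net, with at most $(9/\epsilon)^K$ points, of the unit sphere of the column space of $U$. Label column $k$ by a net point $x$ within $\epsilon/3$ of $x_k$, and by the integer part of $9\|x-\Pi_{t_k}x\|_z^2/\epsilon^2$. The squared distance lies in $[0,1]$, so there are at most $(9/\epsilon)^K(1+9/\epsilon^2)$ labels. If $k$ and $l$ have the same label, then (6) and the Lipschitz property give $\|\pi_k-\pi_l\|_z\le\epsilon$.

For each label, choose the column $l$ with the smallest $\|\pi_l\|_1$. Set $\tilde U^k:=\|U^k\|_z\,\pi_l$ for all $k$ with that label. The bounds on the rank and the error follow. Moreover, $\|\tilde U^k\|_1\le\|(\Pi U)^k\|_1\le r_A\wedge\|U^k\|_1$. ∎

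*Proof of Lemma 3.3.* Let $\xi^\circ=(h,\Delta^\circ)$ and $\Gamma^\circ$ be as in the proof of Lemma 3.2. Both have norm at most $C$. Put $\omega:=Ah$, so that $\|\omega\|_1\le Mr_\beta\sqrt{s_A}$. Partition $\Omega$ according to $(u,v)$, and define
$$G(\Delta):=\Delta-M^{-1}(\omega\,\Omega_{uv}+\Delta\,\Omega_{vv}).$$
This is a gradient step for $I(h,\cdot)$ in the norm $\|\cdot\|_z$. It is a contraction with factor $1-M^{-2}$, and optimality gives $\Delta^\circ=\Pi G(\Delta^\circ)$.

Fix $\epsilon\le M^{-2}/2$. Start from $\Delta_{(0)}=0$, and let $\Delta_{(t+1)}$ be the matrix that Lemma B.1 assigns to $U=G(\Delta_{(t)})$. Every $(h,\Delta_{(t)})$ belongs to $\mathcal C(r)$. The errors $\delta_t:=\|\Delta_{(t)}-\Delta^\circ\|_z$ satisfy
$$\delta_{t+1}\le(1-M^{-2})\delta_t+\epsilon(C+\delta_t),\qquad\text{hence}\qquad\delta_t\le C(1-M^{-2}/2)^t+C\epsilon .$$
We can thus choose $\epsilon$ and $t$, depending only on $\eta$ and $M$, so that $\delta_t$ is as small a multiple of $\eta$ as is needed below.

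The map $G$ raises the rank by at most one. By Lemma B.1, all iterates up to time $t$ have rank at most $C_\eta$.

Next we track the norm $\|\cdot\|_{1,2}$. Suppose that $\Delta$ has rank $K$, and let $y_1,\dots,y_K$ be an orthonormal basis of its row space. Then $\Delta=\sum_i(\Delta y_i)y_i^\top$, and $\|\Delta y_i\|_1\le\|\Delta\|_{1,2}$ by Cauchy–Schwarz. Hence $\|\Delta S\|_{1,2}\le K\|S\|_{\rm op}\|\Delta\|_{1,2}$ for every matrix $S$. In particular,
$$\|G(\Delta)\|_{1,2}\le K\|\Delta\|_{1,2}+\|\omega\|_1 .$$
Lemma B.1 does not increase this norm. By induction,
$$\|\Delta_{(t)}\|_{1,2}+\|G(\Delta_{(t)})\|_{1,2}\le C_\eta r_\beta\sqrt{s_A}. \tag{7}$$
Since $|I(h,\Delta_{(t)})-I(\xi^\circ)|\le C\delta_t$, the direction $(h,\Delta_{(t)})$ proves (i).

For (ii), let $\mathcal K$ be the set of columns of $G(\Delta_{(t)})$ whose $\ell_1$ norm exceeds $r_A$. By (7), $|\mathcal K|\le C_\eta r_\beta^2s_A/r_A^2$. The matrix $(\mathrm{Id}-\Pi)G(\Delta_{(t)})$ vanishes outside $\mathcal K$. The last $p_x$ columns of $\Gamma^\circ$ form the matrix
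$$\omega\,\Omega_{uv}+\Delta^\circ\Omega_{vv}=-M(\mathrm{Id}-\Pi)G(\Delta^\circ).$$
Those outside $\mathcal K$ therefore have joint $\|\cdot\|_z$ norm at most $M\delta_t$. Setting them to zero changes the quadratic term of $F_r$ by at most $C\delta_t$ and does not increase the other terms. ∎

### B.3. Materials required for Section 3.3

**Lemma B.2 (Poisson sums under Gaussian noise).** *Let $\nu$ be a finite measure with finite support in the unit ball of a Euclidean space. Let $\Xi$ be the sum of the points of a Poisson process with intensity $\nu$, and let $\zeta$ be an independent standard Gaussian vector. Then*
$$\mathrm{TV}(\Xi+\zeta,\ \mathbb E\Xi+\zeta)^2\le\iint\langle x,x'\rangle^2\,d\nu(x)\,d\nu(x').$$

*Proof.* Let $|f|\le1$ and put $\bar f(y):=\mathbb Ef(y+\zeta)$, a smooth function with bounded derivatives. Let $\Xi_t$ be the Poisson sum with intensity $t\nu$, and put $Y_t:=\Xi_t+(1-t)\mathbb E\Xi$. Then
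$$\frac d{dt}\mathbb E\bar f(Y_t)=\mathbb E\int\big\{\bar f(Y_t+x)-\bar f(Y_t)-\langle x,\nabla\bar f(Y_t)\rangle\big\}\,d\nu(x)=\mathbb E\big[f(Y_t+\zeta)H(\zeta)\big],$$
where
$$H(\zeta):=\int\big\{e^{\langle x,\zeta\rangle-\|x\|^2/2}-1-\langle x,\zeta\rangle\big\}\,d\nu(x).$$
A Gaussian calculation gives $\mathbb EH^2=\iint\{e^{\langle x,x'\rangle}-1-\langle x,x'\rangle\}\,d\nu\,d\nu$. Use $e^t-1-t\le t^2$ for $|t|\le1$, apply Cauchy–Schwarz, and integrate over $t\in[0,1]$. ∎

In the rest of this section, $(\beta,A,\Sigma_\varepsilon)$ are the parameters of $P_n$. For a direction $\xi$, let $Q_\xi$ be the law of the full sample under which $Z$ is distributed as under $P_n$ and
$$[\,y-X\beta,\ X-ZA\,]=ZB(\xi)/\sqrt n+E,$$
where the rows of $E$ are independent $\mathcal N(0,\Sigma_\varepsilon)$ vectors, independent of $Z$. Thus $Q_0=P_n^{\otimes n}$. In general, $Q_\xi$ does not come from a law in $\mathcal P_n$.

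**Lemma B.3 (Sparse imitation of a dense direction).** *Suppose that Assumption 2.2 holds and that $(P_n)$ is interior Gaussian. Let $\xi=(h,\Delta)$ satisfy*
$$\|\xi\|=O(1),\qquad\|h\|_1=o(s_\beta),\qquad\|\Delta\|_{L_1}=o(s_A),\qquad\|\Delta\|_{1,2}^2=O(n).$$
*Then there is a random law $\tilde P$ such that*

*(a) for every $\delta>0$, we have $\tilde P\in\mathcal U_\delta(P_n)$ with probability tending to one;*

*(b) $\sqrt n(\beta_j(\tilde P)-\beta_j)-h_j\to0$ in probability;*

*(c) $\mathrm{TV}(\mathbb E[\tilde P^{\otimes n}],\,Q_\xi)\to0$.*

*Proof.* Divide the coordinates $l$ of $\xi$ into blocks, with $h$ as block $0$ and $\Delta^k$ as block $k$. Let $k(l)$ be the block of $l$, and let $t_k$ be the $\ell_1$ norm of block $k$. Then $\sum_kt_k^2=O(n)$. Put $s_0:=s_\beta$, $s_k:=s_A$ for $k\ge1$, and $\tau_k:=2e^5t_k/s_k$. By assumption, $\tau:=\max_k\tau_k\to0$.

Define $\tilde\xi=(\tilde h,\tilde\Delta)$ by
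$$\tilde\xi_l:=\tau_{k(l)}\operatorname{sign}(\xi_l)N_l,\qquad N_l\sim\mathrm{Poisson}\big(|\xi_l|/\tau_{k(l)}\big)\ \text{independently}.$$
Zero blocks remain zero. Then $\mathbb E\tilde\xi=\xi$ and $\operatorname{Var}\tilde\xi_l=\tau_{k(l)}|\xi_l|$.

Let $\tilde P$ have the same instruments as $P_n$ and the parameters $\beta+\tilde h/\sqrt n$ and $A+\tilde\Delta/\sqrt n$. Let its noise be $(u_i-v_i^\top\tilde h/\sqrt n,\ v_i)$, where $(u_i,v_i)\sim\mathcal N(0,\Sigma_\varepsilon)$. Claim (b) follows from $\operatorname{Var}\tilde h_j\le\tau|h_j|$.

The number of nonzero entries of $\tilde\xi$ in block $k$ is at most a Poisson variable with mean $\mu=s_k/(2e^5)$. The Chernoff bound $(e\mu/x)^x$ at $x=s_k/2$ equals $e^{-2s_k}$. The probability that $\tilde P$ violates a sparsity constraint is therefore at most $e^{-2s_\beta}+p\,e^{-2s_A}\to0$. Also
$$\mathbb E\|\tilde\xi\|^2=\|\xi\|^2+2e^5\sum_kt_k^2/s_k=o(n),$$
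because $\min_ks_k\to\infty$. The parameters and the noise transformation thus change by $o_{\mathbb P}(1)$ in norm, which proves (a).

For (c), substitution shows that under $\tilde P$
$$[\,y-X\beta,\ X-ZA\,]=ZB(\tilde\xi)/\sqrt n+[\,Z\tilde\Delta\tilde h/n,\ 0\,]+E .$$
Comparing Gaussian means given $Z$, we get $\mathrm{TV}(\tilde P^{\otimes n},Q_{\tilde\xi})\le C\|\tilde\Delta\tilde h\|_2/\sqrt n$. By independence,
$$\mathbb E\|\tilde\Delta\tilde h\|_2\le\sum_{k\ge1}|h_k|\big(\|\Delta^k\|_2^2+\tau_kt_k\big)^{1/2}=O(s_\beta\sqrt{s_A})=o(\sqrt n).$$
It remains to compare $\mathbb EQ_{\tilde\xi}$ with $Q_\xi$.

Condition on $Z$ and multiply the residual matrix by $\Omega^{1/2}$. Under $Q_\xi$ the result is a standard Gaussian matrix with mean $\Psi\xi:=ZB(\xi)\Omega^{1/2}/\sqrt n$. Put $\hat I_{ll'}:=\langle\Psi e_l,\Psi e_{l'}\rangle$. Then
$$\hat I_{ll'}=\Omega_{k(l)k(l')}\,f_l^\top(Z^\top Z/n)f_{l'},$$
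where $f_l$ is a column of $A$ if $k(l)=0$ and a canonical basis vector otherwise. The mean of $\hat I_{ll'}$ is the entry $I_{ll'}$ of the matrix of $I$, and its variance is at most $C\Omega_{k(l)k(l')}^2/n$.

The matrix $\Psi\tilde\xi$ is a Poisson sum with atoms $\tau_{k(l)}\operatorname{sign}(\xi_l)\Psi e_l$. By Lemma E.1(i), $\max_l\hat I_{ll}\le C$ with probability tending to one, and then the atoms lie in the unit ball for large $n$. On that event, Lemma B.2 bounds the squared conditional distance by $\tau^2\sum_{l,l'}|\xi_l||\xi_{l'}|\hat I_{ll'}^2$.

For any symmetric matrix $S$ and any vector $x$,
$$\sum_{l,l'}|x_l||x_{l'}|S_{ll'}^2\le\|x\|_2^2\max_l\sum_{l'}S_{ll'}^2\le\|x\|_2^2\|S\|_{\rm op}^2 .$$
Applying this to $I$ and to $\Omega$, we find that the expectation of the bound is at most
$$\tau^2\Big(\sum_{l,l'}|\xi_l||\xi_{l'}|I_{ll'}^2+\frac Cn\sum_{k,k'}t_kt_{k'}\Omega_{kk'}^2\Big)\le C\tau^2\Big(\|\xi\|^2+\frac1n\sum_kt_k^2\Big)\to0 .$$
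This proves (c). ∎

*Proof of Theorem 3.4.* Fix $0<\eta<M^{-4}/2$ and take the direction in Lemma 3.3(i). Its coordinate $h_j$ is at least $M^{-4}/4$, and
$$h_j^2/I(\xi)\ge2h_j-I(\xi)\ge\mathcal V_n-\eta.$$
After division by $h_j$, we have a bounded direction $\xi$ with $h_j=1$ and $I(\xi)\le(\mathcal V_n-\eta)^{-1}$. It satisfies $\|\Delta\|_{1,2}^2\le C_\eta s_\beta^2s_A=o(n)$ for large $n$. Lemma B.3 therefore applies to $t\xi$ for every fixed $t\in\mathbb R$. Denote the resulting random law by $\tilde P_t$.

Given $Z$, the family $(Q_{t\xi})_{t\in\mathbb R}$ is a Gaussian shift with information $\hat I:=\|\Psi\xi\|_F^2$. This is an average of independent variables with bounded variance, so $\hat I=I(\xi)+o_{\mathbb P}(1)$. For an estimator $T_n$ and a loss $\ell$, put
$$\mathcal R_n(t):=\mathbb E_{Q_{t\xi}}\,\ell\Big(\big\{\sqrt n(T_n-\beta_j)-t\big\}/\sqrt{\mathcal V_n}\Big).$$
Under the prior $\pi=\mathcal N(0,1/\eta)$, the posterior of $t$ is normal with variance $(\hat I+\eta)^{-1}$. The posterior mean minimizes the posterior expected loss. Since $\mathcal V_n(\hat I+\eta)\le1+C\eta+o_{\mathbb P}(1)$,
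$$\liminf_n\int\mathcal R_n\,d\pi\ge\mathbb E\,\ell\big(\mathsf N/\sqrt{1+C\eta}\big). \tag{8}$$
By Lemma B.3(b) and (c), for each fixed $t$,
$$\mathcal R_n(t)=\mathbb E\,\mathbb E_{\tilde P_t}\,\ell\Big(\sqrt{n/\mathcal V_n}\,\big(T_n-\beta_j(\tilde P_t)\big)\Big)+o(1). \tag{9}$$

(i) By Lemma B.3(a), the right side of (9) is at most the supremum in the theorem plus $o(1)$. Integrate over $t$ by dominated convergence, apply (8), and let $\eta\downarrow0$.

(ii) Suppose that the conclusion fails. Then $v_n\le c_1^2\mathcal V_n$ along a subsequence, for some $c_1<1$. Choose $c_2\in(c_1,1)$. Let $\ell$ be the loss that is zero on $[0,c_1\mathsf z]$, one on $[c_2\mathsf z,\infty)$ and linear in between. Then $\mathbb E\ell(\mathsf N)>\alpha$.

Let $T_n$ be the midpoint of $\mathcal I_n$, or zero if there is none. The loss in (9) vanishes unless the interval misses its target or is longer than $2\mathsf z\sqrt{v_n/n}$. The first event has probability at most $\alpha+o(1)$, by coverage and Lemma B.3(a). The second has probability $o(1)$ by Lemma B.3(c), because $Q_{t\xi}$ is contiguous to $Q_0$ when $\hat I=O_{\mathbb P}(1)$. Thus $\limsup\int\mathcal R_n\,d\pi\le\alpha$ along the subsequence. This contradicts (8) for small $\eta$. ∎

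## C. Materials required for Section 4

*Proof of Lemma 4.1.* Substitute $y-X\hat\beta=u-X(\hat\beta-\beta)$ and $X=\hat D-Z(\hat A-A)+V$ into (4). ∎

*Proof of Theorem 4.3.* We work on events whose probability tends to one.

*Step 1: the variance estimate.* Put $\sigma(W)^2:=m^{-1}\sum_i\|\Sigma_\varepsilon^{1/2}W_i\|_2^2$. Note that $|W^0|_m\le\sqrt M\,\sigma(W)$. Apply (2) to each row of $W$ and use Minkowski's inequality. Uniformly over the feasible set of Program 4.2,
$$|\hat\sigma(W)-\sigma(W)|\le C\lambda s_\beta\big(|W^0|_m+\kappa\big)\le o(1)\big(1+\sigma(W)\big), \tag{10}$$
where the last bound follows from (1).

*Step 2: the value of the program.* Fix $\eta\in(0,1)$, and let $\Gamma$ be given by Lemma 3.3(ii) with $r=Ls$. By Cauchy–Schwarz,
$$\sum_{k\ge1}\|\Gamma^k\|_2\le C_\eta s_\beta/\sqrt{s_A}. \tag{11}$$

We claim that $W=Z\Gamma$ is feasible. Lemma E.1(i) gives $|Z\Gamma^k|_m\le C\|\Gamma^k\|_2$ for all $k$, so the first constraint holds because $\kappa\to\infty$. The variable $\|\Gamma^\top z_i\|_2^2$ has sub-exponential norm at most $M^2\|\Gamma\|_F^2\le C$. Hence $\max_i\|W_i\|_2\le C\sqrt{\log m}$, which gives the second constraint. The same tail bound yields
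$$\sigma(W)^2=\operatorname{tr}(\Gamma^\top\Sigma_z\Gamma\Sigma_\varepsilon)+o_P(1).$$

Apply Lemma E.1(i) conditionally on the pilot samples. Together with Lemma 2.4 and (11), it gives
$$\|\hat D^\top W^0/m-A^\top\Sigma_z\Gamma^0\|_\infty\le C\sqrt{s_A}\lambda,$$
$$\sum_{k\ge1}\|Z^\top W^k/m-\Sigma_z\Gamma^k\|_\infty\le C_\eta\lambda s_\beta/\sqrt{s_A}.$$
After multiplication by $Ls_\beta$ and $Ls_A$, respectively, both errors vanish by (1). With (10), we obtain $\hat F(Z\Gamma)=F_{Ls}(\Gamma)+o_P(1)$. Since $\eta$ was arbitrary,
$$\hat\sigma^2\le\hat F(\hat W)\le\mathcal V_P(Ls)+o_P(1). \tag{12}$$
This is the second claim of the theorem.

By (10) and (12), both $\sigma(\hat W)$ and $|\hat W^0|_m$ are at most $C$. The $j$th coordinate of the first penalty gives $|\langle\hat D^j,\hat W^0\rangle/m-1|\le C/(Ls_\beta)\to0$. Since $|\hat D^j|_m\le C$, it follows that $\sigma(\hat W)\ge1/C$. Therefore $\hat\sigma/\sigma(\hat W)\to1$ in probability.

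*Step 3: the remainders.* By Lemma 2.4, (12) and (1),
$$|R_1|+|R_2|\le C\sqrt n\,\lambda\,\hat F(\hat W)/L\le C/\kappa\to0 .$$
By (5) and (1),
$$|R_3|\le C\sqrt n\,s_\beta\sqrt{s_A}\lambda^2\to0.$$
Now condition on the pilot samples and on $Z$, which fixes $\hat W$ and $\hat\beta$. Then $R_4$ has mean zero and variance at most $M|\hat W^0|_m^2\|\hat\beta-\beta\|_2^2\to0$.

*Step 4: the main term.* Under the same conditioning, the terms $\langle\hat W_i,\varepsilon_i\rangle/\sqrt m$ are independent and centered, with total variance $\sigma(\hat W)^2$. Their third absolute moments sum to at most
$$Cm^{-3/2}\sum_i\|\hat W_i\|_2^3\le Cm^{-1/4}\sigma(\hat W)^2 .$$
By the Berry–Esseen theorem, the main term divided by $\sigma(\hat W)$ converges to $\mathcal N(0,1)$. Lemma 4.1, Slutsky's lemma and $m/n\to1$ complete the proof. ∎

*Proof of Corollary 4.4.* Let $r$ be the radii in the definition of stability. By monotonicity we may assume that both are at least one. The values of $\mathcal V_{P_n}$ at $r$, $s$ and $Ls$ are bounded below and differ by $o(1)$. Theorem 3.4 thus holds with $\mathcal V_n=\mathcal V_{P_n}(s)$.

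For $P\in\mathcal U_\delta(P_n)$, the information forms of $P$ and $P_n$ differ by at most $C\delta\|\xi\|^2$. The maximizers are bounded, so $|\mathcal V_P(Ls)-\mathcal V_{P_n}(Ls)|\le C\delta$. By Theorem 4.3, $\hat\sigma^2/\mathcal V_n\le1+C\delta+o_P(1)$ uniformly on the neighborhood. The limiting risk of $\tilde\beta_j$ is therefore at most $\mathbb E\,\ell(\sqrt{1+C\delta}\,\mathsf N)$. Let $\delta\downarrow0$. ∎

## D. Materials required for Section 5

*Proof of Corollary 5.1.* In case (i), $\xi^*\in\mathcal C(r)$ for some $r_\beta=o(s_\beta)$ and $r_A=o(s_A)$, and Lemma 3.2(i) applies. For (ii), that lemma and (3) show that $\sigma_u^2\Theta_{jj}-\mathcal V_{P_n}(s)$ is within a factor $M^4$ of the displayed sum. ∎

*Proof of Proposition 5.2.* Changing the signs of instruments, or of regressors other than $j$, does not affect $\mathcal V_P$. We may therefore assume that the entries of $A$ on the tree are positive.

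Let $f_t$ be $(\sqrt c\,d)^{-t}$ times the indicator of the regressors at depth $2t$. Let $g_t$ be $d^{-1/2}(\sqrt c\,d)^{-t}$ times the indicator of the instruments at depth $2t+1$, and put $g_{-1}=0$. Then $f_0=e_j$. Within each family the supports are disjoint and the Euclidean norms tend to one. Moreover,
$$\|f_t\|_1\asymp\|f_t\|_\infty^{-1}\asymp d^t,\qquad\|g_t\|_1\asymp\|g_t\|_\infty^{-1}\asymp d^{t+1/2}.$$
Counting children gives, for $0\le t\le T$ and with errors in Euclidean norm,
$$Af_t=g_t+\sqrt c\,g_{t-1}+o(1),\qquad A^\top g_t=f_t+\sqrt c\,f_{t+1}+o(1). \tag{13}$$

Let $\xi\in\mathcal C(r)$ be bounded, and put $\omega_t:=\langle g_t,Ah\rangle$. We have $|\langle f_{T+1},h\rangle|=O(r_\beta d^{-T-1})\to0$. The second relation in (13) then telescopes to
$$h_j=\sum_{t=0}^T(-\sqrt c)^t\omega_t+o(1). \tag{14}$$
Under the present covariance structure,
$$I(\xi)=\|\Delta\|_F^2+\|Ah-\Delta\sigma_{uv}\|_2^2/(1-\rho^2).$$
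Write $\sigma_t^2:=1-\rho^2\mathbf 1\{t>T'\}$ and $x_t:=\Delta^\top g_t$. Bessel's inequality gives
$$I(\xi)\ge\sum_{t=0}^T\Big\{\|x_t\|_2^2+\frac{(\omega_t-\langle\sigma_{uv},x_t\rangle)^2}{1-\rho^2}\Big\}-o(1).$$
Minimizing over $x_t$ shows that each summand is at least $\omega_t^2$. For $t>T'$,
$$|\langle\sigma_{uv},x_t\rangle|\le\|\sigma_{uv}\|_1\,r_A\|g_t\|_\infty=O(\sqrt q\,r_Ad^{-t-1/2})\to0 .$$
Thus $I(\xi)\ge\sum_t\omega_t^2/\sigma_t^2-o(1)$. Apply this and (14) to the maximizer, and maximize over the $\omega_t$. We obtain $\mathcal V_{P_n}(r)\le\sum_tc^t\sigma_t^2+o(1)$.

For the converse, set $\omega_t:=(-\sqrt c)^t\sigma_t^2$. By the first relation in (13), some fixed linear combination $h$ of $f_0,\dots,f_T$ satisfies $Ah=\sum_t\omega_tg_t+o(1)$. Put
$$\Delta:=\sum_{t\le T\wedge T'}\omega_t\,g_t\,\sigma_{uv}^\top .$$
Then $\|h\|_1=O(d^T)=o(r_\beta)$ and $\|\Delta\|_{L_1}=O(d^{T'+1/2}/\sqrt q)=o(r_A)$, so $\xi=(h,\Delta)$ is feasible. Substitution gives $I(\xi)=\sum_t\omega_t^2/\sigma_t^2+o(1)$. By (14), $2h_j-I(\xi)\to\sum_tc^t\sigma_t^2$. For $r_A=\infty$, the same argument applies with $T'=\infty$.

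It remains to construct the sequence. Let $d=\lceil n^a\rceil$ and $H=\lceil\log n\rceil$. Take the whole graph to be the tree of depth $2H+1$, rooted at regressor $j$, in which each regressor has $d$ children and each instrument that is not a leaf has $\lfloor cd\rfloor$ children. Give every edge the weight $d^{-1/2}$.

Write $A=A_1+A_2$, where $A_1$ contains the edges from regressors to their children. The columns of $A_1$ are orthonormal. The rows of $A_2$ have disjoint supports and squared norms at most $c$. The singular values of $A$ therefore lie in $[1-\sqrt c,1+\sqrt c]$. The eigenvalues of $\Sigma_\varepsilon$ lie in $[1-\rho,1+\rho]$.

Take Gaussian instruments, independent Gaussian noise, $s_A=4d$, $s_\beta=\lceil n^b\rceil$, and any $\beta$ with $\|\beta\|_0\le s_\beta/2$. The sequence is interior Gaussian for large $M$. Assumption 2.2 holds because $\log p=O(\log^2n)$ and $a+2b<1$.

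Finally, with $c_n:=\lfloor cd\rfloor/d$ in place of $c$, the vectors $g_0,\dots,g_H$ are orthonormal, and (13) is exact for $t\le H$, with $f_{H+1}=0$. The vector $g:=\sum_{t\le H}(-\sqrt{c_n})^tg_t$ lies in the range of $A$ and satisfies $A^\top g=e_j$. Hence $g=A\theta_j$, and
$$\Theta_{jj}=\|g\|_2^2=\sum_{t\le H}c_n^t\to1/(1-c).$$
This completes the proof. ∎

## E. Technical lemmas

**Lemma E.1 (Concentration).** *Consider $N\ge\log p$ independent and identically distributed observations.*

*(i) Let $Y$ and $Y'$ be sub-Gaussian variables with norms $K$ and $K'$. With probability at least $1-2p^{-3}$, the sample mean of $YY'$ is within $CKK'\sqrt{\log p/N}$ of its expectation. In particular, this holds simultaneously for $O(p^2)$ pairs with probability tending to one.*

*(ii) Let the matrix $Y$ have centered rows of dimension at most $2p$, with sub-Gaussian norm at most $M$ and a covariance $\Sigma$ whose eigenvalues lie in $[1/M,M]$. With probability at least $1-2/p$,*
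$$\big||Yw|_N-\|\Sigma^{1/2}w\|_2\big|\le C\|w\|_1\sqrt{\log p/N}\qquad\text{for all }w .$$

*Proof.* Part (i) is Bernstein's inequality for the sub-exponential variable $YY'$ [20, Lemma 2.7.7 and Theorem 2.8.1].

For (ii), we use the matrix deviation inequality [17]. Suppose that $Y'$ has $N$ independent isotropic rows with sub-Gaussian norm at most $K$, and that a set $S$ has Gaussian width $w(S)$ and radius $\operatorname{rad}(S)$. Then, with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in S}\big|\|Y'x\|_2-\sqrt N\|x\|_2\big|\le CK^2\{w(S)+t\operatorname{rad}(S)\}.$$
Take $Y'=Y\Sigma^{-1/2}$, $S=\{\Sigma^{1/2}w:\|w\|_1\le1\}$ and $t=\sqrt{\log p}$. The width of $S$ is at most $C\sqrt{\log p}$, and its radius is at most $\sqrt M$. ∎
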